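\documentclass[12pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\covM}{\operatorname{cov}(\mathcal{M})}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Kolmogorov--Arnold stability and strong measure zero}
\author{Claude}
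\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhenzher and Freedman proved that one choice of inner functions in the Kolmogorov--Arnold representation (KA) withstands any prescribed countable set of re-parameterizations of the hidden space. We determine what can replace the word `countable'. KA withstands the maps $h^t$, $t\in S$, of every flow if and only if $S\subset\R$ has strong measure zero. It withstands every continuous family indexed by a separable metric space if and only if that space has the Rothberger property. Hence the least number of re-parameterizations that defeat KA is exactly $\covM$, and stability against $\aleph_1$ re-parameterizations is independent of ZFC. In both criteria the positive half needs only $2n+1$ hidden neurons, while the negative half holds at every width and rules out even the approximation of $x_1x_2$. Against Lipschitz families KA does strictly better: it withstands every microscopic set of parameters.
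\end{abstract}

\maketitle

\section{Introduction}

The thirteenth of Hilbert's problems asks whether functions of many variables can be assembled from functions of fewer variables. The first asks whether anything lies between the countable and the continuum. For continuous functions, Kolmogorov and Arnold (KA) settled the thirteenth \cite{Arnold,Kolmogorov}: addition and functions of one variable are enough. Their formula is now read as a Neural Network (NN) whose hidden layer of $2n+1$ neurons is prepared once and then serves every target function of $n$ variables.

Dzhenzher and Freedman \cite{DF} let an adversary tamper with this preparation. The adversary announces a set $\mathcal H$ of homeomorphisms of the hidden space. We choose the inner functions, the adversary applies a member of $\mathcal H$, and we must still express every target by adjusting only the outer function. They proved that we win if $\mathcal H$ is countable, and asked about continuous groups.

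In this paper we look at the ground between these cases. \emph{How many homeomorphisms does the adversary need, and what is the true hypothesis behind the word `countable'?} Countability enters \cite{DF} through the Baire category theorem, so it might be only a limitation of that method.

It turns out that the limitation belongs to KA itself. The adversary needs exactly as many homeomorphisms as one needs nowhere dense sets to cover the line. If the homeomorphisms are taken from a flow, the right hypothesis on the set of times is Borel's strong measure zero. So the theorem of \cite{DF} is optimal for flows precisely when Borel's conjecture holds, and a robustness question about Hilbert's thirteenth problem is undecidable in the same sense as his first.

The main work is on the adversary's side. We build flows which turn \emph{every} non-constant curve into a curve with space-filling shadows, at all times outside an exceptional set. This set depends on the curve, but it is always covered by intervals whose lengths were prescribed before the flow was built.

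\section{Background and statements}

Let $I:=[0,1]$ and $\N:=\{1,2,\ldots\}$. Throughout we fix integers $n\geq2$ and $m\geq2n+1$ (the width), and rationally independent $\gamma_1,\ldots,\gamma_n\in\R$. Vectors carry the maximum norm $\abs{\cdot}$, and functions carry the sup-norm $\norm{\cdot}$. As in \cite{DF}, a \emph{tuple} is a continuous map $I\to\R^m$, and the $j$-th coordinate of a map is marked by the subscript $j$.

All homeomorphisms below are homeomorphisms of $\R^m$, unless another space is named. A family $(h^s)_{s\in Y}$ of them is \emph{continuous} if $(s,y)\mapsto h^s(y)$ is continuous. A \emph{flow} is a continuous family $(h^t)_{t\in\R}$ with $h^{t+t'}=h^t\circ h^{t'}$.

Call a continuous map $\Phi\colon I^n\to\R^m$ \emph{expressive} if every $f\in C(I^n)$ equals $\sum_{j=1}^m g\circ\Phi_j$ for some uniformly continuous $g\colon\R\to\R$. We say that \textbf{KA withstands} a set $\mathcal H$ of homeomorphisms if there is a tuple $\phi\colon I\to I^m$ such that
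\[
x\longmapsto\gamma_1h(\phi(x_1))+\ldots+\gamma_nh(\phi(x_n))
\]
is expressive for every $h\in\mathcal H$. By \cite[Theorem~2.1]{DF}, for $m=2n+1$ KA withstands every countable set.

Our negative results give much more than the failure of this property. We say that $\mathcal H$ \textbf{destroys KA} if for any tuples $\phi^1,\ldots,\phi^n$ there is $h\in\mathcal H$ such that
\begin{equation}\label{eq:fail}
x_1x_2\ \text{ is not a pointwise limit on $I^n$ of functions }\ \sum_{j=1}^m g_j\Bigl(\sum_{i=1}^n\gamma_ih_j\bigl(\phi^i(x_i)\bigr)\Bigr),
\end{equation}
where $g_1,\ldots,g_m\colon\R\to\R$ are arbitrary, not necessarily continuous.

We recall three classical notions; see \cite{BJ,FM}. A set $S\subset\R^d$ has \emph{strong measure zero} if for any positive $\varepsilon_1,\varepsilon_2,\ldots$ it is covered by sets $T_1,T_2,\ldots$ with $\diam T_l\leq\varepsilon_l$. A space has the \emph{Rothberger property} if from any sequence of its open covers one can select one member of each so that the selected sets form a cover. The cardinal $\covM$ is the least number of meagre sets covering $\R$; it lies between $\aleph_1$ and $2^{\aleph_0}$.

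\begin{theorem}[proved in \S\ref{s:flow}]\label{t:flow}
Let $S\subset\R$.

\textup{(a)} If $S$ has strong measure zero, then KA withstands $\{h^t:t\in S\}$ for every continuous family $(h^t)_{t\in\R}$.

\textup{(b)} Otherwise there is a volume-preserving flow such that $\{h^t:t\in S\}$ destroys KA.
\end{theorem}

An uncountable Borel set contains a Cantor set, so it never has strong measure zero. Thus, however thin such a set of times is, some flow destroys KA on it.

In Theorem~\ref{t:flow} the family is defined on the whole line. For families defined on $S$ alone the answer is different.

\begin{theorem}[proved in \S\ref{s:roth}]\label{t:roth}
Let $S$ be a separable metric space.

\textup{(a)} If $S$ has the Rothberger property, then KA withstands $\{h^s:s\in S\}$ for every continuous family $(h^s)_{s\in S}$.

\textup{(b)} Otherwise there is a continuous family $(h^s)_{s\in S}$ such that $\{h^s:s\in S\}$ destroys KA.
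\end{theorem}

\begin{corollary}\label{c:card}
KA withstands every set of fewer than $\covM$ homeomorphisms, and some set of $\covM$ homeomorphisms destroys KA. If ZFC is consistent, it decides neither of the following statements:
\begin{enumerate}
\item KA withstands every set of $\aleph_1$ homeomorphisms;
\item there is an uncountable $S\subset\R$ such that KA withstands $\{h^t:t\in S\}$ for every flow.
\end{enumerate}
\end{corollary}

\begin{proof}
The least cardinality of a separable metric space without the Rothberger property is $\covM$ \cite{FM}. Any set of homeomorphisms, with the topology of locally uniform convergence, is separable and metrizable, and is a continuous family indexed by itself. So the first sentence follows from Theorem~\ref{t:roth}.

Statement (1) therefore means $\covM>\aleph_1$. This fails under the continuum hypothesis (CH) and holds under Martin's axiom with $\neg$CH \cite{BJ}. By Theorem~\ref{t:flow}, statement (2) is the negation of Borel's conjecture that all strong measure zero subsets of $\R$ are countable. That conjecture fails under CH \cite{BJ} and is consistent with ZFC \cite{Laver}.
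\end{proof}

In \cite[Theorem~2.2]{DF} each input has its own tuple and is attacked by its own homeomorphism. That version also has an exact range of validity.

\begin{theorem}[proved in \S\ref{s:many}]\label{t:many}
A set $S\subset\R^n$ has strong measure zero if and only if for every flow there are tuples $\phi^1,\ldots,\phi^n\colon I\to I^m$ such that
\[
x\longmapsto h^{t_1}(\phi^1(x_1))+\ldots+h^{t_n}(\phi^n(x_n))
\]
is expressive for every $t\in S$.
\end{theorem}

Under CH there is a strong measure zero set $S_0\subset\R$ whose square does not have strong measure zero \cite{Sierpinski}. Then neither does $S_0^n$. So under CH the two theorems of \cite{DF} come apart: for a suitable flow, $\mathcal H=\{h^t:t\in S_0\}$ satisfies the conclusion of the first but not that of the second.

Finally, the roughness of our flows cannot be avoided. Following \cite{Appell}, call $S\subset\R^d$ \emph{microscopic} if for every $\varepsilon>0$ it is covered by sets $T_1,T_2,\ldots$ with $\diam T_l\leq\varepsilon^l$.

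\begin{theorem}[proved in \S\ref{s:lip}]\label{t:lip}
Let $(h^t)_{t\in\R^d}$ be a family of homeomorphisms such that $h^t(y)$ and $(h^t)^{-1}(y)$ are locally Lipschitz in $(t,y)$. Then KA withstands $\{h^t:t\in S\}$ for every microscopic $S\subset\R^d$.
\end{theorem}

This applies to smooth flows, and to rotations or affine maps parameterized by the exponential map. There are microscopic Cantor sets, and even microscopic dense $G_\delta$ sets. For these the flow in Theorem~\ref{t:flow}(b) cannot be locally Lipschitz.

\section{Proof of Theorem~\ref{t:flow}}\label{s:flow}

We begin with part (a). All balls are closed and have positive radius. Let $X:=C(I,\R^m)$ be the space of tuples. The set $B_0:=C(I,I^m)$ is a ball of radius $\frac12$ in $X$. For $\psi\in X$ put $(\Gamma\psi)(x):=\sum_i\gamma_i\psi(x_i)$.

For $f\in C(I^n)$ with $\norm f\leq1$, let $U_f$ be the set of all $\Phi\in C(I^n,\R^m)$ such that
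\[
\Bigl\lVert f-\sum_{j=1}^m g\circ\Phi_j\Bigr\rVert<1-\frac1{2m}
\]
for some uniformly continuous $g$ with $\norm g\leq1$. This set is open. It is also invariant under multiplication by positive numbers, since the argument of $g$ can be rescaled.

The first lemma is a quantitative form of the denseness in \cite[Lemma~3.1]{DF}. The constant $c$ will matter only in \S\ref{s:lip}.

\begin{lemma}\label{l:ball}
For every such $f$ there is $c\in(0,1)$ such that each ball of radius $r$ in $X$ contains a ball of radius $cr$ which $\Gamma$ maps into $U_f$.
\end{lemma}

\begin{proof}
Take an integer $Q\geq2$ such that $\abs{f(x)-f(x')}\leq\frac1{4m}$ whenever $\abs{x-x'}\leq\frac2Q$. Put $\kappa:=Q^{-n}/(6n)$. The points
\[
z_q:=\sum_{i=1}^nq_iQ^{-i}\in\R/\Z,\qquad q\in\{0,\ldots,Q-1\}^n,
\]
are $Q^{-n}$-separated. So there is a continuous $1$-periodic $g$ with $\norm g\leq\frac1m$ which equals $\frac1mf(q/Q)$ within distance $2n\kappa$ of each $z_q$.

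Say that $v\in\R$ \emph{encodes} $b\in\{0,\ldots,Q-1\}$ if $\gamma_iv$ is within $\kappa$ of $bQ^{-i}$ modulo $1$ for every $i$. By Kronecker's theorem the line $v\mapsto(\gamma_1v,\ldots,\gamma_nv)$ is dense in $(\R/\Z)^n$. By compactness some bounded segment of it is $\kappa$-dense, and so are all translates of that segment. Hence there is $C>0$ such that every closed interval of length $C$ contains a number encoding any given $b$.

By scaling, it suffices to treat a ball of radius $C+3$. Let $\psi^0$ be its centre. Take an integer $N\geq mQ$ such that $\psi^0$ varies by at most $1$ on intervals of length $\frac mN$. The \emph{gaps} of rank $j$ are the intervals $(\frac sN,\frac{s+1}N)\subset I$ with $s\equiv j\pmod m$. The components of the complement of their union in $I$ are the \emph{red intervals} of rank $j$. Give a red interval with left end $a$ the label $b:=\min(\lfloor Qa\rfloor,Q-1)$. All its points are within $\frac2Q$ of $b/Q$. On this interval let $\psi^1_j$ be a constant from $[\psi^0_j(a),\psi^0_j(a)+C]$ encoding $b$. Extend $\psi^1_j$ linearly over the gaps of rank $j$. Then $\norm{\psi^1-\psi^0}\leq C+2$.

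Put $c_0:=\min(1,\kappa/\max_i\abs{\gamma_i})$. Let $\norm{\psi-\psi^1}\leq c_0$ and $x\in I^n$. Gaps of different ranks are disjoint, so for all but at most $n$ ranks $j$ each of $x_1,\ldots,x_n$ lies in a red interval of rank $j$. For such a rank, let $q$ be the vector of labels of these intervals. Then $(\Gamma\psi)_j(x)$ is within $2n\kappa$ of $z_q$, so $g((\Gamma\psi)_j(x))$ is within $\frac1{4m^2}$ of $\frac1mf(x)$. For any other rank it is within $\frac2m$ of $\frac1mf(x)$. The total error is at most
\[
\frac1{4m}+\frac{2n}m\leq1-\frac3{4m}.
\]
Thus $\Gamma\psi\in U_f$, and $c:=c_0/(C+3)$ works.
\end{proof}

Fix a sequence $f_1,f_2,\ldots$ dense in the unit ball of $C(I^n)$, and write $U_p:=U_{f_p}$. The next lemma is the usual KA iteration.

\begin{lemma}\label{l:iter}
If $\Phi\in U_p$ for all large $p$, then $\Phi$ is expressive.
\end{lemma}

\begin{proof}
Every tail of $(f_p)$ is dense in the unit ball. So, by homogeneity, for every $f\in C(I^n)$ there is a uniformly continuous $g$ with $\norm g\leq\norm f$ and $\lVert f-\sum_jg\circ\Phi_j\rVert\leq(1-\frac1{4m})\norm f$. Apply this to the successive remainders. The norms of the resulting outer functions decay geometrically, so their sum is uniformly continuous and represents $f$.
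\end{proof}

Given a continuous family $(h^s)_{s\in Y}$, put
\[
V_p:=\{(\phi,s)\in X\times Y:\ \Gamma(h^s\circ\phi)\in U_p\}.
\]
This set is open. For each $s$ the map $\phi\mapsto h^s\circ\phi$ is a homeomorphism of $X$, so by Lemma~\ref{l:ball} the section of $V_p$ over $s$ is dense in $X$. Hence for every ball $B\subset X$, every $s\in Y$ and every $k$, there are an open set $O\ni s$ and a ball $B'\subset B$ of at most half the radius such that
\begin{equation}\label{eq:box}
B'\times O\subset V_1\cap\ldots\cap V_k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:flow}(a)]
We adapt the argument of Galvin, Mycielski and Solovay \cite{GMS}. For later use we allow $S\subset Y=\R^d$.

We define finite collections $\mathcal B_k$ of balls and numbers $\varepsilon_k>0$, starting from $\mathcal B_0:=\{B_0\}$. For each $B\in\mathcal B_{k-1}$, cover $[-k,k]^d$ by finitely many sets $O$ as in \eqref{eq:box}, and put the corresponding balls $B'$ into $\mathcal B_k$. By Lebesgue's lemma there is $\varepsilon_k$ such that every subset of $[-k,k]^d$ of diameter at most $\varepsilon_k$ lies in a member of each of these finitely many covers.

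Split $\N$ into infinitely many infinite parts and apply the definition of strong measure zero along each part. This gives sets $T_k$ with $\diam T_k\leq\varepsilon_k$ such that every point of $S$ lies in infinitely many of them. Now choose successively $B_k\in\mathcal B_k$, contained in $B_{k-1}$ and of at most half its radius, with
\[
B_k\times\bigl(T_k\cap[-k,k]^d\bigr)\subset V_1\cap\ldots\cap V_k.
\]
The common point $\phi$ of these balls satisfies $(\phi,t)\in V_p$ for all $t\in S$ and all $p$. Lemma~\ref{l:iter} finishes the proof.
\end{proof}

We turn to part (b). The flow will be a linear flow conjugated by a rough shear. The shear gives space-filling shadows to any curve which, at all small scales, is nowhere almost horizontal. The linear flow tilts the curve, so that at each scale this condition can fail only near boundedly many times.

Define the \emph{height} $\hgt(y):=y_1+\ldots+y_m$, and let $E$ be its kernel. Let $\pi_j\colon\R^m\to\R^{m-1}$ forget the $j$-th coordinate. The finite set $D:=\{e\in E\cap\Z^m:\abs e\leq4m\}$ contains $0$, and $\pi_jD$ contains all integer points of $[-4,4]^{m-1}$. Fix $\sigma\in(0,1)$ and a continuous piecewise linear $1$-periodic map $w\colon\R\to E$ which takes each value from $D$ on some closed subinterval of $I$ of length $\sigma$.

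Let $\lambda_0=1,\lambda_1,\lambda_2,\ldots$ be any sequence with $\lambda_k\geq2\lambda_{k-1}/\sigma$. Call $w(\lambda_k\hgt(y))$ the \emph{$k$-th digit} of $y\in\R^m$. Define the shears
\[
\Theta_k(y):=y+\sum_{l=1}^k4^{-l}w\bigl(\lambda_l\hgt(y)\bigr),\qquad\Theta:=\lim_{k\to\infty}\Theta_k.
\]
(Here the subscript counts terms.) The convergence is uniform in $y$ and in the sequence $(\lambda_k)$. The map $\Theta$ translates each level hyperplane of the height within itself. So it is a volume-preserving homeomorphism, whose inverse is obtained by subtracting the same series.

Digits can be prescribed, as in Schoenberg's space-filling curve \cite{Schoenberg}:
\begin{itemize}
\item[$(*)$] for any $e\in D$, every closed interval of length $2/\lambda_k$ contains a height at which the $k$-th digit is $e$ and all later digits are $0$.
\end{itemize}
Indeed, the $k$-th digit equals $e$ on a closed subinterval of length $\sigma/\lambda_k\geq2/\lambda_{k+1}$. Repeat with $0$ in place of $e$ at all later levels, and intersect the nested intervals.

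The map $\Theta_{k-1}$ is Lipschitz. So, starting from $\rho_0:=1$, we can fix numbers $0<\rho_k\leq\rho_{k-1}/8$, with $\rho_k$ \textbf{depending only on $\lambda_1,\ldots,\lambda_{k-1}$}, such that
\begin{equation}\label{eq:rho}
\abs{y-y'}\leq k\rho_k\quad\Longrightarrow\quad\abs{\Theta_{k-1}(y)-\Theta_{k-1}(y')}\leq8^{-k}.
\end{equation}

A \emph{curve} is the image of a tuple. Let $B(y,\rho)$ be the ball in $\R^m$ with centre $y$ and radius $\rho$. A curve $K$ is \textbf{$k$-steep} if for every $y\in K$ the set $\hgt(K\cap B(y,\rho_k))$ contains a closed interval of length $2/\lambda_k$.

The next lemma treats several curves at once; until \S\ref{s:many} only the case $\nu=1$ is needed. For curves $K_1,\ldots,K_\nu$ and $\by=(y^1,\ldots,y^\nu)\in\mathbf K:=K_1\times\ldots\times K_\nu$, put
\[
F(\by):=\Theta(y^1)+\ldots+\Theta(y^\nu).
\]
Call $\by$ \emph{$k$-clean} if, for every $i$ such that the height is non-constant on $K_i$, the digits of $y^i$ vanish from the $k$-th on. Since $\lambda_k\to\infty$, property $(*)$ shows that some point of $\mathbf K$ is $k$-clean for all large $k$.

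\begin{lemma}\label{l:hit}
Suppose that for each $k\geq k_0$ at least one of $K_1,\ldots,K_\nu$ is $k$-steep. Let $k\geq k_0$, let $\by$ be $k$-clean, and let $z\in\R^{m-1}$ satisfy $\abs{z-\pi_jF(\by)}\leq4^{1-k}$. Then $z=\pi_jF(\by')$ for some $\by'\in\mathbf K$ with $\abs{\by'-\by}\leq2\rho_k$.
\end{lemma}

\begin{proof}
Choose $e\in D$ with $\abs{4^k(z-\pi_jF(\by))-\pi_je}\leq\frac12$. Let $K_i$ be $k$-steep. Then the height is non-constant on $K_i$, so $\Theta(y^i)=\Theta_{k-1}(y^i)$. By $(*)$ there is $\tilde y\in K_i\cap B(y^i,\rho_k)$ whose digits from the $k$-th on are $e,0,0,\ldots$ Thus $\Theta(\tilde y)=\Theta_{k-1}(\tilde y)+4^{-k}e$. Replace $y^i$ by $\tilde y$. The new point $\tilde\by$ is $(k+1)$-clean, and by \eqref{eq:rho}
\[
\abs{z-\pi_jF(\tilde\by)}\leq\tfrac12\cdot4^{-k}+8^{-k}\leq4^{-k}.
\]
So the step can be repeated at levels $k+1,k+2,\ldots$ The total displacement is at most $\sum_{l\geq k}\rho_l\leq2\rho_k$, and the limit is the required point.
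\end{proof}

\begin{lemma}\label{l:fail}
Let $\phi^1,\ldots,\phi^n$ be tuples and $h$ a homeomorphism. Suppose that for each $i=1,2$ the curve $\Theta^{-1}h\phi^i(I)$ is a point or is $k$-steep for all large $k$. Then \eqref{eq:fail} holds.
\end{lemma}

\begin{proof}
Let $i\in\{1,2\}$. By Lemma~\ref{l:hit} with $\nu=1$, the map $\pi_ih\phi^i\colon I\to\R^{m-1}$ is constant or its image contains a ball. An arc contains no ball of dimension $m-1\geq2$, so this map is not injective. Hence there are $a\neq b$ and $c\neq d$ in $I$ with
\[
h_j(\phi^1(a))=h_j(\phi^1(b))\ \text{ for all }j\neq1,\qquad h_1(\phi^2(c))=h_1(\phi^2(d)).
\]
Set $x_3=\ldots=x_n=0$ and consider the functional $u\mapsto u(a,c)-u(b,c)-u(a,d)+u(b,d)$. It annihilates each of the $m$ summands in \eqref{eq:fail}, and hence every pointwise limit of their sums. Its value on $x_1x_2$ is $(a-b)(c-d)\neq0$.
\end{proof}

Next we define the linear flow. Extend $\ell_0:=\hgt$ to a basis $\ell_0,\ldots,\ell_{m-1}$ of linear functionals on $\R^m$, and put $\ell_m:=0$. Define a nilpotent operator $A$ by $\ell_i\circ A=\ell_{i+1}$, and let $\tau^t:=e^{tA}$. This flow preserves volume, and for every $v\neq0$
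\[
P_v(t):=\hgt(\tau^tv)=\sum_{i=0}^{m-1}\ell_i(v)\frac{t^i}{i!}
\]
is a non-zero polynomial of degree less than $m$.

In the following lemma it is essential that neither $N$ nor $R$ depends on $\delta$.

\begin{lemma}\label{l:few}
For $k\in\N$ and $\rho,\delta>0$ there are $N(k,\rho)\in\N$ and $\beta(k,\rho,\delta)>0$ with the following property. For every curve $K\subset[-k,k]^m$ with $\diam K\geq\frac1k$ there is a set $R=R(K,k,\rho)\subset\R$ of at most $N(k,\rho)$ points such that, whenever $\abs t\leq k$, $\dist(t,R)\geq\delta$ and $y\in\tau^tK$, the set $\hgt(\tau^tK\cap B(y,\rho))$ contains a closed interval of length $\beta(k,\rho,\delta)$.
\end{lemma}

\begin{proof}
Let $M$ bound the operator norms of $\tau^t$ for $\abs t\leq k$, and put $r:=\min(\frac\rho{2M},\frac1{2k})$. Cover $[-k,k]^m$ by $N_0$ sets of diameter at most $r$, and put $N(k,\rho):=mN_0$.

Consider the pairs $(v,t)$ such that $\abs v=r$, $\abs t\leq k$, and $P_v$ has no complex root in the open disc of radius $\delta$ about $t$. Such pairs exist, since $P_v$ may be constant. By Hurwitz's theorem they form a compact set. On this set $\abs{P_v(t)}$ is positive; let $\beta(k,\rho,\delta)$ be its minimum.

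Given $K$, pick a point $a\in K$ in each of the $N_0$ sets that meets $K$. Some point of $K$ is at distance at least $r$ from $a$. Follow the curve from $a$ towards that point until the distance from $a$ first equals $r$, say at $a'$. This gives a connected set $K_a\subset K\cap B(a,r)$ containing $a$ and $a'$. Let $R$ consist of the real parts of all complex roots of all the polynomials $P_{a'-a}$.

Let $t$ and $y$ be as in the statement. Take a chosen point $a$ within $r$ of $\tau^{-t}y$. Then $\tau^tK_a\subset B(y,2Mr)\subset B(y,\rho)$. The set $\hgt(\tau^tK_a)$ is connected and contains two points at distance $\abs{P_{a'-a}(t)}\geq\beta(k,\rho,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:flow}(b)]
Take positive $\varepsilon_1\geq\varepsilon_2\geq\ldots$ such that $S$ has no cover by sets $T_l$ with $\diam T_l\leq\varepsilon_l$. We choose $(\lambda_k)$ recursively. Once $\lambda_1,\ldots,\lambda_{k-1}$ are known, so is $\rho_k$. Starting from $a_0:=0$, put
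\begin{equation}\label{eq:choice}
a_k:=a_{k-1}+2N(k,\rho_k)^n,\qquad\delta_k:=\frac{\varepsilon_{a_k}}2,\qquad\lambda_k:=\max\Bigl(\frac{2\lambda_{k-1}}\sigma,\ \frac2{\beta(k,\rho_k,\delta_k)}\Bigr).
\end{equation}
(The exponent $n$ is there for \S\ref{s:many}.) Define the volume-preserving flow
\[
h^t:=\Theta\circ\tau^t\circ\Theta^{-1}.
\]

Let tuples $\phi^1,\ldots,\phi^n$ be given. Consider those of the two curves $K_i:=\Theta^{-1}\phi^i(I)$, $i=1,2$, which are not points. Lemma~\ref{l:few} applies to them for all $k$ from some $k_0$ on. For $k\geq k_0$ take the open intervals of radius $\delta_k$ about the points of the sets $R(K_i,k,\rho_k)$. There are at most $a_k-a_{k-1}$ of them, each of length $\varepsilon_{a_k}$. So they can be given distinct indices $l\in(a_{k-1},a_k]$, and the interval with index $l$ has length at most $\varepsilon_l$.

By the choice of $(\varepsilon_l)$, some $t\in S$ avoids all these intervals for all $k\geq k_0$. By Lemma~\ref{l:few}, each of the curves $\Theta^{-1}h^t\phi^i(I)=\tau^tK_i$ under consideration is $k$-steep for all $k\geq\max(k_0,\abs t)$. Lemma~\ref{l:fail} gives \eqref{eq:fail} for $h=h^t$.
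\end{proof}

\section{Proof of Theorem~\ref{t:roth}}\label{s:roth}

In the \emph{Rothberger game} on a topological space, in round $k\in\N$ the first player presents an open cover and the second selects one of its members. The second player wins if the selected sets cover the space. We use Pawlikowski's theorem \cite{Pawlikowski,ST}: on a space with the Rothberger property the first player has no winning strategy.

\begin{proof}[Proof of Theorem~\ref{t:roth}(a)]
The space $S\times\N$ has the Rothberger property: use a separate subsequence of the covers for each copy of $S$. Define the sets $V_p$ as in \S\ref{s:flow}, with $Y=S$.

Consider the following strategy of the first player, who starts with the ball $B_0$. Holding $B_{k-1}$, this player presents all open sets $O\times\{p\}$ for which some ball $B'\subset B_{k-1}$ of at most half the radius satisfies $B'\times O\subset V_p$. By \eqref{eq:box} they cover $S\times\N$. When one of them is selected, a corresponding ball $B'$ becomes $B_k$.

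The strategy is not winning, so in some play the selected sets cover $S\times\N$. The common point $\phi$ of the balls of that play satisfies $(\phi,s)\in V_p$ for all $s$ and $p$. It remains to apply Lemma~\ref{l:iter}.
\end{proof}

For part (b) we let the shear vary along with the time, so that a tuple can survive only by guessing a term of the adversary's sequence. The passage from a bounded list of guesses to a single guess uses the block trick of Bartoszy\'nski \cite{Bartoszynski}.

\begin{lemma}\label{l:guess}
There is a continuous family $(h^\alpha)_{\alpha\in\N^\N}$ with the following property. For any tuples $\phi^1,\ldots,\phi^n$ there is $\xi\in\N^\N$ such that \eqref{eq:fail} holds for $h=h^\alpha$ whenever $\alpha(l)\neq\xi(l)$ for all $l$.
\end{lemma}

\begin{proof}
Consider the rooted tree in which every node has countably infinitely many children. To each node $u$ we attach a non-degenerate closed interval $T_u$ and a number $\lambda_u$. The root, of depth $0$, gets $I$ and $1$.

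Let $u$ have depth $k-1$. The numbers on the path from the root to $u$ form a sequence $\lambda_0,\ldots,\lambda_{k-1}$. It determines a value of $\rho_k$, which we denote by $\rho_u$. For the children $v$ of $u$ choose intervals $T_v\subset T_u$ of length at most $2^{-k}$ and numbers $\delta_v>0$ so that the open $\delta_v$-neighbourhoods of the $T_v$ are pairwise disjoint. Put
\[
\lambda_v:=\max\Bigl(\frac{2\lambda_u}\sigma,\ \frac2{\beta(k,\rho_u,\delta_v)}\Bigr).
\]
Also give $u$ a set $J_u\subset\N$ of $2N(k,\rho_u)$ elements, the sets of different nodes being disjoint. Label the children of $u$ bijectively by the functions $J_u\to\N$.

Each $\alpha\in\N^\N$ determines a branch: from $u$ go to the child labelled $\alpha|_{J_u}$. The intervals on this branch shrink to a point $t(\alpha)$, and the numbers on it define a shear $\Theta^\alpha$. Put
\[
h^\alpha:=\Theta^\alpha\circ\tau^{t(\alpha)}.
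\]
The node of depth $k$ on the branch is a locally constant function of $\alpha$. So $t(\alpha)$ is continuous and the partial sum $\Theta^\alpha_k$ is locally constant in $\alpha$. By uniform convergence the family is continuous.

Given the tuples, consider those of the curves $K_i:=\phi^i(I)$, $i=1,2$, which are not points. Lemma~\ref{l:few} applies to them for all $k$ from some $k_0$ on. Let $u$ have depth $k-1$, where $k\geq k_0$. Call a child $v$ of $u$ \emph{bad} if the open $\delta_v$-neighbourhood of $T_v$ meets one of the sets $R(K_i,k,\rho_u)$. By disjointness, the number of bad children is at most the size of $J_u$. Assign to them distinct elements of $J_u$, and let $\xi$ agree with the label of each bad child at the assigned element. Do this for all such $u$, and define the remaining values of $\xi$ arbitrarily.

If $\alpha$ differs from $\xi$ everywhere, its branch contains no bad child. By Lemma~\ref{l:few}, each of the curves $\tau^{t(\alpha)}K_i$ under consideration is then $k$-steep for all $k\geq k_0$, with respect to the sequence on this branch. Apply Lemma~\ref{l:fail} with $\Theta=\Theta^\alpha$.
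\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:roth}(b)]
Suppose first that for some $s_0\in S$ the image of $s\mapsto\dist(s_0,s)$ contains a non-degenerate interval. This image does not have strong measure zero. Take the flow given for it by Theorem~\ref{t:flow}(b), and use the family $s\mapsto h^{\dist(s_0,s)}$.

Otherwise every such function omits arbitrarily small positive values, so $S$ has a base of clopen sets. Take a sequence of open covers witnessing the failure of the Rothberger property. Refine the $l$-th cover to a partition into clopen sets $O_{l,1},O_{l,2},\ldots$, some of which may be empty. Define $\alpha_s\in\N^\N$ by the condition $s\in O_{l,\alpha_s(l)}$ for all $l$. The map $s\mapsto\alpha_s$ is continuous. For every $\xi\in\N^\N$ the sets $O_{l,\xi(l)}$ fail to cover $S$, so some $\alpha_s$ differs from $\xi$ everywhere. By Lemma~\ref{l:guess}, the family $s\mapsto h^{\alpha_s}$ destroys KA.
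\end{proof}

\section{Proof of Theorem~\ref{t:many}}\label{s:many}

When the inputs are attacked at different times, we cannot make one curve steep at all small scales. We can only arrange that at each small scale some curve is steep. The four points of Lemma~\ref{l:fail} are then replaced by a long chain, known in the theory of superpositions as a lightning bolt \cite{Khavinson}.

\begin{lemma}\label{l:bolt}
Suppose that for each $k\geq k_0$ at least one of the curves $K_1,\ldots,K_n$ is $k$-steep. Then for every $L$ there are distinct $\by_0,\ldots,\by_L\in\mathbf K$ such that, for $s=1,\ldots,L$,
\[
\pi_1F(\by_s)=\pi_1F(\by_{s-1})\ \text{ if $s$ is odd},\qquad\pi_2F(\by_s)=\pi_2F(\by_{s-1})\ \text{ if $s$ is even}.
\]
\end{lemma}

\begin{proof}
Take $k\geq\max(k_0,7L+1)$ so large that a $k$-clean point $\bb_0$ exists, each $K_i$ which is not a point has diameter at least $2k\rho_k$, and
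\begin{equation}\label{eq:large}
\bigl(2Lmn(k+2)+1\bigr)8^{-k}\leq4^{1-k}.
\end{equation}
Let $K_i$ be $k$-steep. It is connected, so for $s=1,\ldots,L$ it has a point at distance exactly $7s\rho_k$ from the $i$-th component of $\bb_0$. By $(*)$ we can move this point within $K_i$ by at most $\rho_k$ so that its digits vanish from the $k$-th on. Substitute the result for the $i$-th component of $\bb_0$, and call the new point $\bb_s$. The points $\bb_0,\ldots,\bb_L$ are $k$-clean, are $5\rho_k$-separated, and lie within $k\rho_k$ of $\bb_0$. By \eqref{eq:rho}, $\abs{F(\bb_s)-F(\bb_0)}\leq8^{-k}$.

Put $\by_0:=\bb_0$. We choose each $\by_s$ within $2\rho_k$ of $\bb_s$, which makes these points distinct. Suppose that $\by_0,\ldots,\by_{s-1}$ have been chosen. For $1\leq l<s$ the vector $F(\by_l)-F(\by_{l-1})$ has at most one non-zero coordinate, so its norm is the absolute value of its height. Since $\Theta$ preserves the height, this norm is at most
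\[
mn\abs{\by_l-\by_{l-1}}\leq2mn(k+2)\rho_k\leq2mn(k+2)8^{-k}.
\]
By \eqref{eq:large} we get $\abs{F(\by_{s-1})-F(\bb_s)}\leq4^{1-k}$. Now Lemma~\ref{l:hit}, applied to $\bb_s$ and $z:=\pi_jF(\by_{s-1})$ with the appropriate $j\in\{1,2\}$, provides $\by_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:many}]
Let $S$ have strong measure zero. Lemma~\ref{l:ball} remains true with $X^n$ in place of $X$ and with the map $(\psi^1,\ldots,\psi^n)\mapsto\sum_i\psi^i(x_i)$ in place of $\Gamma$. Indeed, on a red interval of rank $j$ with label $b$, give the $j$-th coordinate of the $i$-th tuple a value congruent to $bQ^{-i}$ modulo $1$. The rest of that proof is unchanged, with $C=1$ and $c_0=\kappa$. Therefore the sets
\[
V_p:=\Bigl\{(\phi^1,\ldots,\phi^n,t)\in X^n\times\R^n:\ \Bigl(x\mapsto\sum_ih^{t_i}(\phi^i(x_i))\Bigr)\in U_p\Bigr\}
\]
are open and have dense sections over all $t$. The proof of Theorem~\ref{t:flow}(a), with $d=n$ and the initial ball $B_0^n$, gives the required tuples.

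Now let $S$ fail to have strong measure zero, as witnessed by $\varepsilon_1\geq\varepsilon_2\geq\ldots$ Take the flow $h^t=\Theta\tau^t\Theta^{-1}$ defined by \eqref{eq:choice}, and any tuples $\phi^1,\ldots,\phi^n$. If some $\phi^i$ is constant, the sum does not depend on $x_i$ and is not expressive for any $t\in S$. Otherwise the sets $R_{i,k}:=R(\Theta^{-1}\phi^i(I),k,\rho_k)$ are defined for all large $k$. The set
\[
\{t\in\R^n:\ \dist(t_i,R_{i,k})<\delta_k\text{ for all }i\}
\]
is a union of at most $a_k-a_{k-1}$ cubes of diameter $\varepsilon_{a_k}$. As before, some $t\in S$ avoids all these cubes for all these $k$. By Lemma~\ref{l:few}, the curves $K_i:=\tau^{t_i}\Theta^{-1}\phi^i(I)$ satisfy the hypothesis of Lemma~\ref{l:bolt}.

Suppose that $\Phi(x):=\sum_ih^{t_i}(\phi^i(x_i))$ is expressive. Let $J$ be a compact interval containing all the sets $\Phi_j(I^n)$. By the open mapping theorem there is $C$ such that every $f\in C(I^n)$ equals $\sum_jg\circ\Phi_j$ for some $g\in C(J)$ with $\norm g\leq C\norm f$. Take an odd $L>2C$. The map $\Phi$ is the composition of a surjection $I^n\to\mathbf K$ with $F$. Let $x^0,\ldots,x^L\in I^n$ be preimages of the points from Lemma~\ref{l:bolt}. They are distinct, so there is a continuous $f$ with $\norm f=1$ and $f(x^s)=(-1)^s$. For the corresponding $g$,
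\[
L+1=\sum_{j=1}^m\sum_{s=0}^L(-1)^sg\bigl(\Phi_j(x^s)\bigr).
\]
For $j\neq1$ the inner sum cancels in the pairs $(s-1,s)$ with odd $s$. For $j=1$ the pairs with even $s$ cancel, and two terms remain. Hence $L+1\leq2C$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{t:lip}}\label{s:lip}

Define the sets $V_p$ as in \S\ref{s:flow}, with $Y=\R^d$. For a Lipschitz family, \eqref{eq:box} has a version which is uniform over all scales.

\begin{lemma}\label{l:lip}
For every $p$ there is $c_p\in(0,\frac12)$ with the following property. For every ball $B\subset B_0$ of radius $r$ and every $T\subset[-p,p]^d$ with $\diam T\leq c_pr$, there is a ball $B'\subset B$ of radius $c_pr$ such that $B'\times T\subset V_p$.
\end{lemma}

\begin{proof}
Take $L\geq1$ such that $(t,y)\mapsto h^t(y)$ is $L$-Lipschitz on $[-p,p]^d\times I^m$ and, for $t\in[-p,p]^d$, the map $(h^t)^{-1}$ is $L$-Lipschitz on the $1$-neighbourhood of $h^t(I^m)$. Take $c$ from Lemma~\ref{l:ball} for $f_p$, and put $c_p:=c/(2L^2)$.

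We may assume that $T$ contains a point $t_0$. Let $\phi^0$ be the centre of $B$. The ball of radius $\frac r{2L}$ about $h^{t_0}\phi^0$ contains a ball of radius $\frac{cr}{2L}$ which $\Gamma$ maps into $U_p$; let $\psi$ be its centre. The tuple $(h^{t_0})^{-1}\psi$ is within $\frac r2$ of $\phi^0$, so the ball $B'$ of radius $c_pr$ about it lies in $B$. For $\phi\in B'$ and $t\in T$ we have $\norm{h^t\phi-\psi}\leq Lc_pr=\frac{cr}{2L}$, whence $(\phi,t)\in V_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lip}]
The constants $c_p$ may tend to zero quickly, so we visit the targets with small $c_p$ rarely. Choose distinct powers of two $M_p\geq2^p\log_2(1/c_p)$. Since $S$ is microscopic, $S\cap[-p,p]^d$ is covered by sets $T_{p,l}\subset[-p,p]^d$, $l\in\N$, with $\diam T_{p,l}\leq4^{-lM_p}$.

The numbers $(2l-1)M_p$ are pairwise distinct. Put $r_0:=\frac12$. Let $r_k:=c_pr_{k-1}$ if $k=(2l-1)M_p$ for some $p$ and $l$, and $r_k:=r_{k-1}$ otherwise. At most $k/M_p$ of the first $k$ steps involve a given $p$, so
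\[
r_k\geq\frac12\prod_pc_p^{k/M_p}\geq2^{-k-1}.
\]
If $k=(2l-1)M_p$, then $k+1\leq2lM_p$, and therefore $\diam T_{p,l}\leq r_k=c_pr_{k-1}$.

So Lemma~\ref{l:lip} yields balls $B_0\supset B_1\supset\ldots$ of radii $r_k$ such that $B_k\times T_{p,l}\subset V_p$ whenever $k=(2l-1)M_p$. Their common point $\phi$ satisfies $(\phi,t)\in V_p$ for all $t\in S$ and all $p\geq\abs t$. Apply Lemma~\ref{l:iter}.
\end{proof}

\section{Related work and positioning}

The stability problem was posed in \cite{DF} and has since been developed by Dzhenzher:
\begin{itemize}
\item \cite{Dz-disc} shows that stability under a set of homeomorphisms passes from continuous to arbitrary targets, if discontinuous outer functions are allowed; for $m=2n+1$ this applies to the sets in Theorems~\ref{t:flow}(a), \ref{t:roth}(a) and~\ref{t:lip};
\item \cite{Dz-bounded} gives an approximate representation under bounded translations unknown to the outer function;
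\item \cite{Dz-random} gives almost everywhere representations under random translations with a singular law.
\end{itemize}
To our knowledge, countability was the only known condition under which KA withstands prescribed homeomorphisms of arbitrary form, and its sharpness had not been examined. The extreme cases $S=\R$ and $S=\R^n$ of Theorems~\ref{t:flow} and~\ref{t:many} include a negative answer to \cite[Question~5.1]{DF}.

Several of our tools are borrowed. The category approach to KA, and the use of periodic outer functions in it, go back to Kahane and Hedberg \cite{Kahane,Hedberg}. Coding the red boxes by digits is a standard device, used for example in \cite{Dz-bounded}. Galvin, Mycielski and Solovay \cite{GMS} proved that a set of reals has strong measure zero exactly when it can be translated off every meagre set. See \cite{HZ} for other groups, and \cite{MS} for the number of translates of a nowhere dense set needed to cover a group. The link between the Rothberger property and guessing in $\N^\N$ appears in \cite{Reclaw}. A different problem of learning theory was shown to be independent of ZFC in \cite{BenDavid}.

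In those covering theorems one is free to design the meagre set. Here it is imposed on us, as the set of tuples for which KA fails. What is new on the negative side is the construction showing that this particular set, moved by homeomorphisms of a finite-dimensional space, is as hard to avoid as the general theory permits.

Theorem~\ref{t:lip} shows that regular adversaries obey a different law, which we have not determined.

\begin{question}
Suppose that KA withstands $\{h^t:t\in S\}$ for every locally Lipschitz flow. Must $S$ be microscopic?
\end{question}

\begin{question}
Which cardinal takes the place of $\covM$ in Corollary~\ref{c:card} if the adversary may use only diffeomorphisms?
\end{question}

\section{Conclusions}

Each step of the category proof of KA protects the network on a small interval of times. We may put the interval anywhere, but its length is dictated by the earlier steps. The sets that can always be exhausted in this way are those of strong measure zero. Theorem~\ref{t:flow}(b) says that against general flows nothing does better, whether one adds neurons, admits discontinuous outer functions or settles for approximation. For Lipschitz families the lengths need only decrease geometrically, and this accounts for the gain in Theorem~\ref{t:lip}.

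Our criteria concern all families with a given set of parameters. A particular large family, such as the group of positive multiples of the identity, may of course be harmless.

Finally, \cite{DF} raises the subject of computable adversaries. Arguments that characterize $\covM$ often have effective versions that characterize the hyperimmune degrees, that is, the Turing degrees computing a function which no computable function dominates. This suggests one more question.

\begin{question}
Let the weights $\gamma_i$ be computable. Are the hyperimmune degrees exactly those that compute a tuple with which KA withstands all computable homeomorphisms?
\end{question}

\end{document}
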